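# Sharp rates for shuffled SARAH, with and without full gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of SARAH with shuffled data and a constant step size, on sums of $n$ smooth convex functions with condition number $\kappa$. With one full gradient per epoch, random reshuffling needs $O((n+\sqrt n\,\kappa)\log\frac1\varepsilon)$ gradient evaluations, and the term $\sqrt n\,\kappa$ cannot be improved. A fixed order, random or not, needs $\Theta(n\kappa\log\frac1\varepsilon)$. Shuffled-SARAH, which recycles the gradients of the previous epoch instead, has a phase transition under reshuffling. Its complexity is $O(n\log\frac1\varepsilon)$ for $\kappa\lesssim\sqrt{n/\log n}$ and $\Theta(n\kappa\log\frac1\varepsilon)$ for $\kappa\gtrsim\sqrt n$. A damped version removes the jump and still computes no full gradient.

## 1 Introduction

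We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

where each $f_i$ is convex and $L$-smooth and $P$ is $\mu$-strongly convex. We write $w^*$ for the minimizer, $P^*=P(w^*)$ and $\kappa=L/\mu$. Regularized least squares and logistic regression are the standard examples.

With independently sampled indices, variance-reduced methods solve (1) using $O((n+\kappa)\log\frac1\varepsilon)$ gradients. Implementations usually pass through a permutation of the data instead. Most guarantees for such passes require steps of order $1/(nL)$ or smaller, so an epoch is credited with at most one step of gradient descent. We ask whether SARAH needs this restriction, and how the answer depends on the order and on the use of full gradients.

### 1.1 Brief Literature Review

**SARAH Algorithm.** SARAH [14] updates its gradient estimate recursively and periodically resets it to a full gradient. Beznosikov and Takáč [2] introduced two shuffled versions. RR-SARAH keeps the full gradient. Shuffled-SARAH replaces it by the average of the gradients seen in the previous epoch. For both they proved the bound $O((n\kappa+n^2\delta/\mu)\log\frac1\varepsilon)$, where $\delta$ measures the dissimilarity of the Hessians. Medyakov et al. [11] obtained $O(n\kappa\log\frac1\varepsilon)$ after scaling the recursive correction by $1/n$.

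**Random Sampling vs. Random Reshuffle.** The usual orders are:

- **RR:** an independent uniform permutation in each epoch;
- **SO:** one uniform permutation, reused in all epochs;
- **IG:** one given permutation, reused in all epochs.

For SGD these orders have different worst-case rates [15], and steps of order $1/L$ are now understood under RR [9]. For variance reduction, the bounds in [2, 6, 10, 11] are essentially the same for all three, and [2] poses their separation as an open question. The closest large-step result known to us is Shamir's [16]. It treats without-replacement SVRG for least squares and notes an extension to general losses when $\kappa$ is below roughly $\sqrt n$.

**Table 1.** Gradient complexities, with the factor $\log\frac1\varepsilon$ omitted. Our rows place no restriction on $\delta$.

| Order | Method | Reference | No full grad.? | Memory | Complexity |
|---|---|---|---|---|---|
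| full batch | accelerated GD | [13] | no | $O(d)$ | $O(n\sqrt\kappa)$ |
| independent | SARAH | [14] | no | $O(d)$ | $O(n+\kappa)$ |
| RR | AVRG | [17] | yes | $O(d)$ | $O(n\kappa^2)$ |
| any | Prox-DFinito | [6] | yes | $O(nd)$ | $O(n\kappa)$ |
| any | Shuffled-SARAH | [2] | yes | $O(d)$ | $O(n\kappa+n^2\delta/\mu)$ |
| any | No Full Grad SARAH | [11] | yes | $O(d)$ | $O(n\kappa)$ |
| RR | Exact-SARAH | here | no | $O(d)$ | $O(n+\sqrt n\kappa)$, tight for $\kappa\gtrsim\sqrt n$ |
| SO, IG | Exact-SARAH | here | no | $O(d)$ | $\Theta(n\kappa)$ |
| RR | Shuffled-SARAH | here | yes | $O(d)$ | $O(n)$ for $\kappa\lesssim\sqrt{n/\log n}$; $\Theta(n\kappa)$ for $\kappa\gtrsim\sqrt n$ |
| SO, IG | Shuffled-SARAH | here | yes | $O(d)$ | $\Theta(n\kappa)$ |
| RR | Damped-SARAH | here | yes | $O(d)$ | $O(n+\sqrt{n\log n}\,\kappa)$ |

### 1.2 Contribution

We prove matching upper and lower bounds for both algorithms of [2], and answer its question for them: RR is polynomially better than SO and IG. For the method with full gradients, the gain over the $n\kappa$ bounds in Table 1 is a factor $\min\{\kappa,\sqrt n\}$. The lower bound shows that RR is nevertheless polynomially worse than independent sampling.

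We also determine when the recycled average can replace the full gradient. It costs nothing below $\kappa\approx\sqrt n$ and a factor $\sqrt n$ above. Damping recovers this factor up to $\sqrt{\log n}$.

## 2 Three Versions of Shuffled SARAH

**An intuition.** Under RR, the next component is an unbiased sample of the components not yet used. SARAH therefore tracks the gradient of their average, up to a martingale error, and decreases that average. The danger comes from the components already used. They may be large at the final iterate, and the rest of the epoch cannot detect this. The effect becomes important at step size $1/(L\sqrt n)$.

**The Algorithms.** Epoch $s$ receives a pair $(w_s,v_s)$ and a permutation $\pi$, and does the following.

> 1. Set $w^0=w_s$, $v^0=v_s$ and $w^1=w^0-\eta v^0$.
> 2. For $t=1,\dots,n$, set
> $$v^t=v^{t-1}+\nabla f_{\pi_t}(w^t)-\nabla f_{\pi_t}(w^{t-1}),\qquad w^{t+1}=w^t-\eta v^t.$$
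> 3. Set $w_{s+1}=w^{n+1}$.

The versions differ in how they restart.

- **Exact-SARAH** uses $v_s=\nabla P(w_s)$. It is RR-SARAH of [2], renamed because we allow all orders.
- **Shuffled-SARAH** uses $v_{s+1}=\frac1n\sum_{t=1}^n\nabla f_{\pi_t}(w^t)$, accumulated during the epoch.
- **Damped-SARAH** runs Shuffled-SARAH on the functions $f_i+\frac\lambda2\|\cdot-z\|^2$, starting with $z=w_0$. After every third epoch it sets $v\leftarrow v-\lambda(w-z)$ and then $z\leftarrow w$. This is an inexact proximal point method, as in [8].

For the last two we allow any initial pair $(w_0,v_0)$. In [2] this pair comes from a special warm-up epoch. Our upper bounds cover that choice, and Appendix B.4 shows that it does not avoid the lower bounds.

## 3 Theoretical Analysis

We work under the assumptions of [2].

**Assumption 1.**

1. Each $f_i$ is convex, twice differentiable and $L$-smooth.
2. $P$ is $\mu$-strongly convex.
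3. $\|\nabla^2f_i(w)-\nabla^2P(w)\|\le\delta/2$ for all $i$ and $w$.

The third condition is automatic for $\delta=2L$, so we take $\delta\le2L$. Throughout, $n\ge2$, and $c,C$ denote small and large positive absolute constants that may change between statements. We put

$$e_s=v_s-\nabla P(w_s),\qquad \|X\|_E=(\mathbb E\|X\|^2)^{1/2}.$$

**Theorem 1.** *Under RR, Exact-SARAH with $\eta\le c/(L\sqrt n)$ satisfies*

$$\mathbb E[P(w_{s+1})-P^*]\le\big(1-c\min\{1,\eta n\mu\}\big)\,\mathbb E[P(w_s)-P^*].$$

**Theorem 2.** *Consider the RR order.*

*(a) If $n\ge C\kappa^2\log n$ and $\eta=c/L$, then for Shuffled-SARAH the quantity $N_s=\|\nabla P(w_s)\|_E+4\|e_s\|_E$ satisfies $N_{s+1}\le N_s/3$.*

*(b) Let $n\ge C$, $\lambda=CL\sqrt{(\log n)/n}$ and $\eta=c/(L+\lambda)$. For every $\kappa$, Damped-SARAH reaches expected error $\varepsilon$ with $O((n+\sqrt{n\log n}\,\kappa)\log\frac1\varepsilon)$ gradients.*

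**Theorem 3.** *Let $\eta\le c/(L+n\delta+n\mu)$ for Exact-SARAH, or $\eta\le c/(nL)$ for Shuffled-SARAH. For any order, $\Phi_s=P(w_s)-P^*+2\eta(n+1)\|e_s\|^2$ satisfies $\Phi_{s+1}\le(1-\eta\mu)^{n+1}\Phi_s$.*

The next theorem shows that larger steps fail.

**Theorem 4.** *In each case there is an instance satisfying Assumption 1 with the stated behavior.*

*(a) Let $\delta\ge16\mu$ and $C/(n\delta)\le\eta\le3/L$. Under SO and IG, both Exact-SARAH and Shuffled-SARAH diverge with probability one.*

*(b) Let $\delta\ge L$, $\kappa\ge C\sqrt n$, $C/(L\sqrt n)\le\eta\le3/L$ and $S\ge1$. Under RR, each of these two methods, started with $v_0=\nabla P(w_0)\neq0$, satisfies*

$$P(w_S)-P^*\ge4^S\,(P(w_0)-P^*)$$

*with probability at least $\big(1-e^{-c\min\{\sqrt n,\,\kappa/\sqrt n\}}\big)^S\ge2^{-S}$.*

*(c) Let $n\ge C$ and $C/(nL)\le\eta\le c/(n\mu)$. Shuffled-SARAH has an orbit of period six that avoids $w^*$. Here $d=2$ and all components are identical.*

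By *complexity* we mean the worst-case number of gradients needed to reduce the expected error by a factor $\varepsilon$, as $\varepsilon\to0$. The initial error is $P(w_0)-P^*+\|e_0\|^2/\mu$. The step size is constant and is chosen optimally given $n,L,\mu,\delta$.

**Corollary 1.** *For $n,\kappa\ge C$ and $\delta\ge L$, the complexities are those in the last five rows of Table 1. For every $\delta\ge16\mu$, Exact-SARAH under SO and IG has complexity $\Theta((\kappa+n\delta/\mu)\log\frac1\varepsilon)$.*

**Difference between RR, SO, IG.** At $\kappa=n$, SARAH with full gradients needs $O(1)$ epochs per halving of the error under independent sampling. It needs $\Theta(\sqrt n)$ under RR, and $\Theta(n)$ under SO or IG. For Shuffled-SARAH, RR gains a factor $\kappa$ over a fixed order below the transition, and nothing above it.

**Scope.** The lower bounds concern these algorithms with constant steps, rather than all methods that use shuffled data. The instances for SO and for Theorem 4(b) have at least exponential dimension, and the SO instance may take many epochs to show its divergence. We locate the transition only up to a factor $\sqrt{\log n}$ in $\kappa$. We report no experiments.

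## A Proofs of the upper bounds

The symbols $\lesssim$ and $\asymp$ hide absolute constants. Within an epoch, put $\Delta^t=v^t-v^{t-1}$ and $V=\sum_{t=0}^n\|v^t\|^2$. The first lemma is standard [2, 14].

**Lemma 1.** *If $\eta\le1/L$, then*

$$\|v^t\|^2\le\|v^{t-1}\|^2+\langle\Delta^t,v^{t-1}\rangle,\qquad \|\Delta^t\|^2\le\eta L\big(\|v^{t-1}\|^2-\|v^t\|^2\big).$$

*Moreover, $\|v^t\|^2\le V/(t+1)$ and $\|w^t-w^k\|^2\le\eta^2|t-k|V$.*

**Proof.** Cocoercivity gives $\|\Delta^t\|^2\le-\eta L\langle\Delta^t,v^{t-1}\rangle$. Expanding $\|v^{t-1}+\Delta^t\|^2$ gives the first inequality, and the two together give the second. The remaining bounds follow from monotonicity of $\|v^t\|$ and Cauchy–Schwarz. $\square$

### A.1 Proof of Theorem 1

Using stability to control without-replacement bias goes back to [12]. The SARAH recursion need not be nonexpansive, so we compare it with a separate deterministic trajectory from each time onward.

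Condition on $w^0$. Put $\theta=\eta L\sqrt n\le1$, $a_t=\mathbb E\|v^t\|^2$ and $\mathcal V=\mathbb EV$. Add an affine function to each $f_i$ to obtain $h_i$ with $h_i(w^0)=P(w^0)$ and $\nabla h_i(w^0)=v^0$. This changes neither the average $P$ nor the iterates.

For $t<n$, let $Q_t$ be the average of $h_{\pi_{t+1}},\dots,h_{\pi_n}$, and set $Q_n=Q_{n-1}$. Thus $Q_t$ has $r_t=\max\{n-t,1\}$ terms. Let $\mathbb E_t$ denote conditioning on $\pi_1,\dots,\pi_t$, which determines $v^t$, $w^{t+1}$ and $Q_t$. Define

$$e^t=v^t-\nabla Q_t(w^t),\qquad S_t=\|\nabla(h_{\pi_{t+1}}-Q_t)(w^t)\|_E\quad(t<n\text{ for }S_t).$$

**Step 1: the error is a martingale.** For $1\le t<n$ we have $Q_t=Q_{t-1}-(h_{\pi_t}-Q_{t-1})/r_t$. Therefore

$$e^t-e^{t-1}=\Big(1+\frac1{r_t}\Big)(\Delta^t-\mathbb E_{t-1}\Delta^t)+\frac1{r_t}\nabla(h_{\pi_t}-Q_{t-1})(w^{t-1}).$$

Both terms have conditional mean zero. Also $e^0=0$ and $e^n=e^{n-1}$. For $\tau\le k$ this gives

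$$\|e^k-e^\tau\|_E^2\le8\sum_{t>\tau}\|\Delta^t\|_E^2+2\sum_{t=1}^k\frac{S_{t-1}^2}{r_t^2}.\tag{2}$$

Smoothness gives $\sum_t\|\Delta^t\|_E^2\le\theta^2\mathcal V/n$ and $S_t^2\le L^2\|w^t-w^0\|_E^2\le\theta^2\mathcal V$. Since $\sum_k(r_k(k+1))^{-1/2}\lesssim1$, we obtain

$$\|e^k\|_E^2\lesssim\frac{\theta^2\mathcal V}{r_k},\qquad Z:=\sum_k\mathbb E\big[\|e^k\|\|v^k\|\big]\lesssim\theta\mathcal V.\tag{3}$$

**Step 2: descent on the unused components.** By convexity and smoothness,

$$0\le Q_t(w^{t+1})-Q_t(w^t)+\eta\langle v^t-e^t,v^t\rangle\le\tfrac\eta2\|v^t\|^2.$$

Since $\mathbb EQ_{t+1}(w^{t+1})=\mathbb EQ_t(w^{t+1})$, summing yields

$$-\eta\mathcal V-\eta Z\le\mathbb EQ_k(w^k)-P(w^0)\le-\frac\eta2\sum_{t<k}a_t+\eta Z.\tag{4}$$

A convex $L$-smooth $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le2L[h(y)-h(x)-\langle\nabla h(x),y-x\rangle]$. Average this over the terms of $Q_k$, with $x=w^k$ and $y=w^0$. By (3), (4) and Lemma 1,

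$$S_k^2\le2L\,\mathbb E\big[P(w^0)-Q_k(w^k)+\langle v^k-e^k,w^k-w^0\rangle\big]\lesssim\eta L\mathcal V\sqrt{n/r_k}.\tag{5}$$

Inserting (5) and Lemma 1 into (2) gives the sharper estimate

$$\|e^k-e^\tau\|_E^2\lesssim\eta La_\tau+\eta L\mathcal V\sqrt n\,r_k^{-3/2}.\tag{6}$$

**Step 3: predicting the last iterate.** Fix $0\le\tau<n$ and define

$$y^\tau=w^\tau,\qquad u^k=\nabla Q_\tau(y^k)+e^\tau,\qquad y^{k+1}=y^k-\eta u^k,\qquad \hat w_\tau=y^{n+1}.$$

This is gradient descent on $Q_\tau+\langle e^\tau,\cdot\rangle$, and it is determined by $\pi_1,\dots,\pi_\tau$. We have $u^\tau=v^\tau$ and $\|u^k\|\le\|v^\tau\|$. Hence

$$Q_\tau(\hat w_\tau)\le Q_\tau(w^\tau)+\eta(n+1)\|e^\tau\|\|v^\tau\|,\qquad \|\nabla Q_\tau(\hat w_\tau)\|\le\|v^\tau\|+\|e^\tau\|.\tag{7}$$

Each map $I-\eta\nabla Q_k$ is nonexpansive, so

$$\sigma_\tau:=\|w^{n+1}-\hat w_\tau\|_E\le\eta\sum_{k=\tau}^n\Big(\|e^k-e^\tau\|_E+\|\nabla(Q_k-Q_\tau)(y^k)\|_E\Big).$$

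By cocoercivity, the average of $\|\nabla h_i(y^k)-\nabla h_i(w^\tau)\|^2$ over the terms of $Q_\tau$ is at most

$$L\langle u^k-v^\tau,y^k-w^\tau\rangle\le2\eta Ln\|v^\tau\|^2.$$

Conditionally, $Q_k$ averages a uniform subset of $r_k$ of these terms. Thus

$$\|\nabla(Q_k-Q_\tau)(y^k)\|_E^2\le(2S_\tau^2+4\eta Lna_\tau)/r_k.$$

Use (5), (6), $\sum_kr_k^{-1/2}\lesssim\sqrt n$ and $\sum_kr_k^{-3/4}\lesssim n^{1/4}$. We get

$$\sigma_\tau^2\lesssim\eta^3Ln\big(na_\tau+\mathcal V\sqrt{n/r_\tau}\big),\qquad \frac1n\sum_{\tau<n}\sigma_\tau^2\lesssim\eta^3Ln\mathcal V.\tag{8}$$

**Step 4: descent on all components.** Write $w=w^{n+1}$ and $G_\tau=\nabla(h_{\pi_{\tau+1}}-Q_\tau)(\hat w_\tau)$. Expanding $h_{\pi_{\tau+1}}$ around $\hat w_\tau$ gives

$$\mathbb EP(w)\le\frac1n\sum_{\tau<n}\Big(\mathbb EQ_\tau(\hat w_\tau)+\mathbb E\langle\nabla Q_\tau(\hat w_\tau),w-\hat w_\tau\rangle+\mathbb E\langle G_\tau,w-\hat w_\tau\rangle+\frac L2\sigma_\tau^2\Big).$$

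We bound the four averages in turn.

1. Since $a_t$ is nonincreasing, Chebyshev's sum inequality gives $\frac1n\sum_{\tau<n}\sum_{t<\tau}a_t\ge\mathcal V/6$. By (4) and (7), the first average is at most $P(w^0)-\eta\mathcal V/12+3\eta Z$.
2. By (3), (7), (8) and Cauchy–Schwarz, the second is $\lesssim\eta\mathcal V\sqrt{\eta L\log(2n)}\lesssim\sqrt\theta\,\eta\mathcal V$.
3. The vector $G_\tau$ is determined by $\pi_1,\dots,\pi_{\tau+1}$, and $\mathbb E_\tau G_\tau=0$. We may therefore replace $w-\hat w_\tau$ by $\mathbb E_{\tau+1}w-\mathbb E_\tau w$. The second moments of these increments sum to at most $\|w-w^0\|_E^2\lesssim\eta^2n\mathcal V$. Also $\|G_\tau\|_E\le L(\sigma_\tau+\|w-w^0\|_E)$. So the third average is $\lesssim\theta\eta\mathcal V$.
4. By (8), the fourth is $\lesssim\theta^2\eta\mathcal V$.

For small $\theta$ we conclude that $\mathbb EP(w)\le P(w^0)-\eta\mathcal V/24$.

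**Step 5: strong convexity.** Let $D=P(w^0)-P^*$ and $k=\lfloor n/2\rfloor$. Then $\mathbb EQ_k(w^*)=P^*$ and $\|\nabla Q_k(w^k)\|_E\lesssim\sqrt{\mathcal V/n}$. Convexity of $Q_k$ and (4) give

$$D\lesssim\eta\mathcal V+\sqrt{\mathcal V/n}\,\big(\sqrt{2D/\mu}+\eta\sqrt{n\mathcal V}\big).$$

Hence $\eta\mathcal V\gtrsim\min\{1,\eta n\mu\}D$, and Step 4 finishes the proof. $\square$

### A.2 Proof of Theorem 2

**(a)** Condition on $(w_s,v_s)$, and let $Q_t$ now average the unused $f_i$. The function $Q_t-P$ is $t/n$ times a difference of two convex $L$-smooth functions, so its gradient is $(Lt/n)$-Lipschitz. In particular, $Q_t$ is $(\mu/2)$-strongly convex for $t\le t_0=n/(2\kappa)$.

For these $t$, Lemma 1 gives $\mathbb E_t\|v^{t+1}\|^2\le(1-\eta\mu/2)\|v^t\|^2$. Afterwards the norm does not increase. For large $C$ we have $\eta\mu t_0/4\ge3\log n$, so

$$\|v^t\|_E\le(e^{-\eta\mu t/4}+n^{-3})\|v_s\|,\qquad J:=\frac{\eta L}n\sum_tt\|v^t\|_E\lesssim\frac{\kappa^2}{cn}\|v_s\|.$$

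The restart error satisfies $\|e_{s+1}\|_E\le\frac Ln\sum_{t=1}^n\|w^t-w^{n+1}\|_E\le J$. Next,

$$v^n-\nabla P(w^n)-e_s=\sum_t(\Delta^t-\mathbb E_{t-1}\Delta^t)+\sum_t\big[\nabla(Q_{t-1}-P)(w^t)-\nabla(Q_{t-1}-P)(w^{t-1})\big].$$

In the norm $\|\cdot\|_E$, the first sum is at most $\sqrt{\eta L}\|v_s\|$ by Lemma 1, and the second is at most $J$. Also $\|\nabla P(w^{n+1})-\nabla P(w^n)\|\le\|v^n\|$. Choose $c$ small and then $C$ large, and remove the conditioning. This gives

$$\|e_{s+1}\|_E\le0.01\|v_s\|_E,\qquad \|\nabla P(w_{s+1})\|_E\le\|e_s\|_E+0.01\|v_s\|_E.$$

Thus $N_{s+1}\le0.05\|\nabla P(w_s)\|_E+1.05\|e_s\|_E\le N_s/3$.

**(b)** Part (a) applies to each regularized problem, and updating $z$ leaves the restart error unchanged. Let $z_j$ be the successive centers, $g_j=\nabla P(z_j)$, and $\bar e_j$ the restart error when $z_j$ is set. Put

$$B_j=\|g_j\|_E^2+\|\bar e_j\|_E^2,\qquad \rho=g_{j+1}+\lambda(z_{j+1}-z_j).$$

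Three applications of (a) give $\|\rho\|_E^2+\|\bar e_{j+1}\|_E^2\le\frac{17}{729}B_j$. By convexity,

$$P(z_{j+1})\le P(z_j)+\frac1\lambda\langle g_{j+1},\rho-g_{j+1}\rangle\le P(z_j)+\frac{\|\rho\|^2-\|g_{j+1}\|^2}{2\lambda}.$$

Hence $\Psi_j=\mathbb E[P(z_j)-P^*]+B_j/(4\lambda)$ satisfies $\Psi_{j+1}+B_{j+1}/(4\lambda)\le\Psi_j$. Strong convexity gives $\Psi_{j+1}\le(1+2\lambda/\mu)B_{j+1}/(4\lambda)$. So $\Psi_j$ halves every $O(1+\lambda/\mu)$ epochs. $\square$

### A.3 Proof of Theorem 3

Let $e^t=v^t-\nabla P(w^t)$. Similarity gives $\|e^t\|\le\|e_s\|+\frac12\delta\eta\sqrt{nV}$. For $\eta\le1/(2L)$, smoothness and strong convexity give

$$P(w^{t+1})-P^*\le(1-\eta\mu)(P(w^t)-P^*)-\tfrac\eta4\|v^t\|^2+\tfrac\eta2\|e^t\|^2.$$

Both step-size conditions ensure $q:=(1-\eta\mu)^{n+1}\ge1/2$. Unrolling yields

$$P(w_{s+1})-P^*\le q(P(w_s)-P^*)+\eta(n+1)\|e_s\|^2-\eta V\big(\tfrac18-\tfrac12\delta^2\eta^2n^2\big).$$

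For Exact-SARAH, $e_s=0$. For Shuffled-SARAH, $\|e_{s+1}\|^2\le L^2\eta^2nV$, so the last term also absorbs $2\eta(n+1)\|e_{s+1}\|^2$. $\square$

## B Proofs of the lower bounds

### B.1 Proof of Theorem 4(a)

Take $d=1$. Let the first $\lfloor n/2\rfloor$ components in the order be zero, and let the others be $\delta w^2/16$. Then $P=Hw^2/2$ with $H\ge\delta/16\ge\mu$.

The estimate $v^t$ is constant in the first half of the epoch and then shrinks without changing sign. An epoch of Shuffled-SARAH is therefore

$$w'=w-bv,\qquad v'=H(w-av),\qquad \tfrac12\eta(n+1)\le a\le b\le\eta(n+1).$$

For large $C$ we have $Ha\ge12$. If $\rho=v/(Hw)\ge1/4$, then $w'/w\le-2$ and

$$\rho'=\frac{Ha\rho-1}{Hb\rho-1}\ge\frac13.$$

So the iterates diverge from $\rho=1$. Exact-SARAH has $\rho=1$ in every epoch and also diverges. For SO, take the direct sum of these instances over all permutations. $\square$

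### B.2 Proof of Theorem 4(b)

Directions indexed by subsets of the data, and iterates that record the sample, are ideas from the study of generalization [1, 3, 7]. Here we use them to build a feedback loop:

1. Early components record the set $A$ of their indices in a vector $y$.
2. Later components read $y$ and put their noise in coordinates $x(A,\cdot)$.
3. Members of $A$ penalize these coordinates, but are not sampled again in this epoch.
4. A later restart sees the penalty. The resulting noise sets a vector $z$ in motion, which drives the next round at a larger scale.

**Parameters.** Multiplying the functions by $\eta$, we may assume $\eta=1$ and $L\le3$. We call $v^t$ the velocity. Set

$$m=\Big\lfloor\min\Big\{\frac n{10},\frac1{2\mu}\Big\}\Big\rfloor,\qquad \beta=1-\frac1m,\qquad \ell=\frac{\Lambda\sqrt n}m.$$

We choose small absolute constants $\gamma,\theta$, then a large $\Lambda$, and finally $C$. Implied constants do not depend on $\Lambda$. The notation $o(1)$ refers to $C\to\infty$ with $\Lambda$ fixed, uniformly in everything else. The hypotheses give

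$$\ell=o(L),\qquad \frac1{\ell m}=o(1),\qquad \frac\Lambda\ell\gtrsim\min\Big\{\sqrt n,\frac\kappa{\sqrt n}\Big\}.$$

**The instance.** Identify $\mathbb C$ with $\mathbb R^2$. For $r=0,\dots,S$, introduce complex coordinates $y_r(j)$, $x_r(A,j)$ and $z_r(A,j,i)$, where $j\in[n]$ and $i\in A\subseteq[n]$. Call $(x_r,z_r)$ *block* $r$, and call its coordinates with a given $(A,j)$ a *slice*. Define

$$q_i(w)=\frac{\|w\|^2}{2m}+\frac\ell2\sum_r\Big[|y_r(i)|^2+\sum_A|x_r(A,i)|^2+\sum_{A\ni i}\sum_j|x_r(A,j)-z_r(A,j,i)|^2\Big].$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $1/10$ and to $0$ above $1/5$. Put

$$B(u)=u\chi(|u|^2),\qquad \chi_A(y)=\chi\Big(\sum_j\big(1-\chi(|y(j)|^2)-\mathbf 1_A(j)\big)^2\Big).$$

The functions $\chi_A$ have disjoint supports. Their first two derivatives are bounded independently of $n$, because the inner sum has block-diagonal Hessian and has bounded gradient wherever it is at most $1/5$. Also $\chi_A(y)=1$ if $|y(j)|\ge1$ on $A$ and $y(j)=0$ elsewhere.

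Stage $r<S$ has a scale $b_r$, and we put

$$\alpha_r=\frac{b_r}{\sqrt{\ell m}},\qquad \xi_r=\gamma b_r\sqrt{\frac\ell m},\qquad R_r=\theta\xi_rm^{3/2}\ge b_r.$$

It also has two smooth windows $\phi_1,\phi_2$ with values in $[0,1]$. They equal $1$ on $[t_1,t_2]$ and $[0.4m,(0.4+\theta)m]$ respectively, and fall to $0$ over edges of width $0.1$. With $\tau=\|z_r\|/b_r$, let

$$p_{r,i}=\frac{\gamma b_r^2}m\operatorname{Re}\Bigg[e^{\mathrm i\tau}\Bigg(\phi_1(\tau)B\Big(\frac{y_r(i)}{\alpha_r}\Big)+\phi_2(\tau)\,\Gamma_r\sum_A\chi_A\Big(\frac{y_r}{b_r}\Big)B\Big(\frac{x_{r+1}(A,i)}{\alpha_r}\Big)\Bigg)\Bigg],$$

where $\Gamma_r=\chi(\|(x_{r+1},z_{r+1})\|^2/R_r^2)$. Finally, $f_i=q_i+\sum_{r<S}p_{r,i}$.

In the displayed rescaled variables, the bracket has bounded first and second derivatives. Thus $\pm\sum_r\nabla^2p_{r,i}\preceq O(\gamma)(I/m+\ell\Pi_i)$, where $\Pi_i$ projects onto the coordinates $y_r(i)$ and $x_r(A,i)$. For small $\gamma$,

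$$\mu I\preceq\tfrac12\nabla^2q_i\preceq\nabla^2f_i\preceq6\ell I\preceq\tfrac L2I.$$

So Assumption 1 holds, $w^*=0$, and $P-P^*\ge\frac1{2n}\sum_iq_i$.

Put $b_{-1}=1$. At each stage we allow

$$b_r\in\{1.01^k\Lambda^2b_{r-1}:|k|\le k_0\},\qquad t_1\in\{0.1m,\,0.1m+0.1\},\qquad t_2\in\{0.2m,\,0.2m+0.1\},$$

with $k$ an integer and $k_0$ an absolute constant. This gives an absolute number $K$ of choices per stage. The final instance is the direct sum of all $K^S$ resulting copies. The algorithms act on the copies separately. We follow one copy, selecting its parameters as the permutations are revealed.

**Lemma 2.** *Run an epoch on the quadratics $q_i$, restricted to one block. Each velocity update is linear, preserves slices, and has norm at most $\beta$.*

*Suppose the initial velocity $\nu$ is supported on $x(A,\cdot)$, with $m/20\le|A|\le m$. Let $N(t)$ count the members of $A$ among $\pi_1,\dots,\pi_t$, and put $\omega_t=(1-\ell)^{N(t)}$. Then $|v_x^t|\le\omega_t|\nu|$ in each slice, and some vector $u$ satisfies*

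$$\|u\|\asymp\sqrt\ell\,\|\nu\|,\qquad \|v_z^t-\beta^tu\|\lesssim\omega_t\|u\|.$$

*With probability at least $1-e^{-c/\ell}$, we have $\sum_t\omega_t=o(m)$.*

**Proof.** Each update matrix is $\beta I$ minus a slice-preserving positive semidefinite matrix of norm at most $3\ell$.

Consider $\beta^{-t}v^t$ in the slice $(A,j)$. The arrival of $i\in A$ moves a fraction $\ell/\beta$ of its $x$-entry into the previously zero entry $z(A,j,i)$. The arrival of $j$ removes one further such fraction. Nothing else changes. Let $u$ be the final $z$-part. Summing geometric series, with $|A|\ell\ge1$, gives the estimates.

The Chernoff bound for sampling without replacement [5] gives

$$\Pr\big[N(t)<|A|t/(2n)\big]\le e^{-|A|t/(8n)}.$$

Apply it at the times $2^k\lceil n/(|A|\ell)\rceil\le n$. Outside an event of probability $e^{-c/\ell}$, we obtain $\sum_t\omega_t\lesssim n/(m\ell)=\ell m/\Lambda^2=o(m)$. $\square$

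Call a pair $(w,v)$ *ready for stage $r$* if:

- the $x_r$-part of $v$ is supported on $x_r(A,\cdot)$ for some $m/20\le|A|\le m$, and has norm $\asymp\Lambda^2b_{r-1}/\sqrt\ell$;
- the $z_r$-part of $v$ has norm $o(b_{r-1})$, and $\|z_r\|=o(mb_{r-1})$;
- both $w$ and $v$ vanish on $y_r$ and on all later coordinates.

Let $w_0$ have the single nonzero coordinate $x_0(A,1)=m\sqrt\ell$, for some $|A|=m$. Since $m^2\ell^2=\Lambda^2n$, the pair $(w_0,\nabla P(w_0))$ is ready for stage $0$, and its error is $\asymp\Lambda^2m$.

Now take a pair ready for stage $r$. In each epoch below, assume the event of Lemma 2.

**Step 1: unused coordinates stay at zero.** When $i$ is sampled, its coordinates $y_{r'}(i)$ and $x_{r'+1}(\cdot,i)$, for all $r'\ge r$, vanish at both query points. This follows by induction along the epoch. Since $B(0)=0$, the gradient of $p_{r',i}$ at such points is supported on these same coordinates, and the quadratic terms preserve slices. In particular, stages $r$ and later exert no force on block $r$. Its trajectory does not depend on their parameters.

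**Step 2: $z_r$ moves almost along a line.** Apply Lemma 2 to the $x_r$-part of $v$. It gives $u$ with $\|u\|\asymp\Lambda^2b_{r-1}$. The initial $z_r$-velocity adds an error $o(b_{r-1})\beta^t$.

The only other input is $p_{r-1,\pi_t}$. At one step it contributes $O(\xi_{r-1})$ in slices indexed by $\pi_t$, and $O(b_{r-1}^2/(mR_{r-1}))$ through $\Gamma_{r-1}$. Contributions of the first kind remain mutually orthogonal. Over $m$ steps their total effect on the velocity is therefore

$$O\big(\xi_{r-1}\sqrt m+b_{r-1}^2/R_{r-1}\big)=o(b_{r-1}),$$

and afterwards it decays at rate $\beta$. Consequently

$$\|z_r^t+m(1-\beta^t)u\|=o(m\|u\|).\tag{9}$$

For $t\ge m/20$, (9) gives $\|z_r^t\|>R_{r-1}$, so $\Gamma_{r-1}=0$ and this input stops. By induction, (9) holds for the whole epoch. For $t\ge m/20$ we also have $\omega_t=o(1)$, so the $z_r$-velocity is $\beta^tu+o(\|u\|)$.

Select $b_r$ with $b_r\le\|u\|\le1.01b_r$. Then $\tau_t=\|z_r^t\|/b_r$ is below $0.06m$ for $t\le m/20$ and above $0.6m$ for $t\ge m$. In between, its increments lie in $[0.3,1.1]$. We can therefore select $t_1,t_2$ so that every $\phi_1(\tau_t)$ is $0$ or $1$.

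**Step 3: recording and reading.** At step $t$, the velocity of $y_r(\pi_t)$ receives the increment

$$\xi_r\big(\phi_1(\tau_t)e^{-\mathrm i\tau_t}-\phi_1(\tau_{t-1})e^{-\mathrm i\tau_{t-1}}\big).\tag{10}$$

Let $A'$ be the set of indices for which this is nonzero. Then $m/20\le|A'|\le m$, and each nonzero increment has modulus $\asymp\xi_r$. After $k$ further steps, the displacement is $m(1-\beta^k)$ times this modulus.

At least $m/6$ steps separate the two windows. Throughout the second window we thus have $|y_r(i)|\gtrsim m\xi_r\gg b_r$ on $A'$, and $y_r=0$ elsewhere. Hence $\chi_{A'}=1$ and all other $\chi_A$ vanish.

While $\Gamma_r=1$, each of the $\asymp\theta m$ steps in the second window adds the increment (10), with $\phi_2$ in place of $\phi_1$, to the velocity of $x_{r+1}(A',\pi_t)$. No member of $A'$ is sampled again. So these velocities decay only at rate $\beta$, and $z_{r+1}$ stays zero. With constants independent of $\theta$,

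$$\|x_{r+1}\|\lesssim\sqrt\theta\,R_r\ \text{ during the window},\qquad X:=\|x_{r+1}\|\asymp R_r/\sqrt\theta\ \text{ at the end}.$$

For small $\theta$, the first bound confirms $\Gamma_r=1$ during the window, and the second gives $X\ge R_r$. With $\gamma,\theta$ now fixed, $X\asymp b_rm\sqrt\ell$, and

$$P-P^*\gtrsim\frac{\ell m}nX^2\asymp\Lambda^2mb_r^2.\tag{11}$$

**Step 4: the restart.** For Exact-SARAH, the $x_{r+1}$-part of the new velocity is

$$\Big(\frac1m+\frac{\ell(|A'|+1)}n\Big)x_{r+1},$$

which has norm $\asymp\Lambda^2b_r/\sqrt\ell$. Its $z_{r+1}$-part has norm $\ell\sqrt{|A'|}X/n=o(b_r)$. The new pair is ready for stage $r+1$.

Shuffled-SARAH takes one more epoch. Its recycled average on block $r+1$ is supported on $x_{r+1}(A',\cdot)$ and has norm $O(X/m)$, because members of $A'$ were sampled while this block was zero. By Lemma 2, during the next epoch $x_{r+1}$ moves by $o(X)$, and $\|z_{r+1}\|\lesssim\sqrt\ell X=o(mb_r)$. Thus $\Gamma_r=0$ and the windows of stage $r+1$ are not reached, which justifies using the quadratic dynamics. Estimate (11) persists.

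The average collected in this epoch has $x_{r+1}$-part $\frac{\ell|A'|}n(x_{r+1}+o(X))$, with the same support. Its $z_{r+1}$-part has norm $O(\ell\sqrt mX/n+\sqrt\ell X/m)=o(b_r)$. Again the pair is ready for stage $r+1$.

**Conclusion.** Each epoch uses one event from Lemma 2, for a set determined before that epoch. All $S$ events hold with probability at least $(1-e^{-c/\ell})^S$. At least $S/2$ stages then reach (11), and $b_r\gtrsim\Lambda^2b_{r-1}$. The selected copy therefore has error $\gtrsim(c\Lambda^2)^S\Lambda^2m$. The initial error of the direct sum is $\asymp K^S\Lambda^2m$. For large $\Lambda$ the ratio is at least $4^S$. $\square$

### B.3 Proof of Theorem 4(c)

We construct a rotationally symmetric cycle, an idea used for the heavy-ball method in [4]. Rescale so that $\eta(n+1)=1$. With identical components, an epoch is gradient descent on $P+\langle e,\cdot\rangle$, where $e$ is the restart error. In the limit $n\to\infty$ it is gradient flow for unit time, from $w$ to $w'$, and

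$$e'=(w-w')-(\nabla P(w')+e).\tag{12}$$

Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=\exp(\mathrm i\pi/3)$. We seek a $P$ invariant under multiplication by $\zeta$ and a state with $(w',e')=(\zeta w,\zeta e)$.

**Step 1: a closed path.** Start from

$$e=1-\tfrac32\mathrm i,\qquad q=1-\zeta e=\tfrac{2-3\sqrt3}4+\tfrac{3-2\sqrt3}4\mathrm i.$$

Then $|q|<1$, and $q$ has argument $\varphi\in(188^\circ,189^\circ)$. Put $p_k=|q|^{k/K}\exp(\mathrm i\varphi k/K)$ for $0\le k\le K$. Fix $K$ so large that $\cos(\varphi/K)>|q|^{1/K}$, which means

$$\langle p_k-p_{k+1},p_{k+1}\rangle>0.\tag{13}$$

Also put $p_{-1}=\zeta^{-1}(p_K-e)+e$ and $g_k=p_k-e$, so that $g_{-1}=\zeta^{-1}g_K$.

The path moves with velocities $-p_{-1},-p_0,\dots,-p_K$, in this order. For small $h>0$, the durations are $t_{-1}=h^{K+1}$ and $t_k=h^k$ for $k\ge1$, with $t_0$ making the total one. Let $D=\sum_kt_kp_k$. By the implicit function theorem at $h=0$, we can change $p_K$ and $\operatorname{Re}e$ by $O(h)$ so that

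$$D-p_K=\zeta e,\qquad \sum_kt_k\langle g_k,p_k\rangle=0.\tag{14}$$

Start at $\bar w=D/(1-\zeta)$. The path ends at $\zeta\bar w$, so its six rotations form a closed curve. At $h=0$ this curve is a regular hexagon.

Integrate the slopes $g_k$, and their rotations, along the curve. By (14), the resulting values are well defined and rotation invariant. To each segment attach the affine function with its slope and these values. Let $F$ be the maximum of these affine functions.

**Step 2: each segment has the intended gradient.** We compare the affine function of the current segment with any other one, and call their difference the gap. The following rates are strictly positive at $h=0$, hence also for small $h$.

- *An earlier slope $g_k$ on the subsequent short segments.* The gap grows on segment $k+1$ by (13). The remaining short segments are shorter by a factor $O(h)$, so it stays positive.
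- *A later slope $g_k$ on segment $0\le j<k$.* Going backwards, the gap grows at rate $\langle p_j-p_k,p_j\rangle>0$, since $|p_k|<|p_j|$.
- *The next long slope $\zeta g_0$, going backwards.* On the first segment of the next epoch, the rate is $\langle g_0-\zeta,g_0\rangle=(9-3\sqrt3)/4>0$. On segment $j\ge0$ it is $\langle p_j-\zeta q,p_j\rangle>0$, because $\zeta g_0+e=\zeta q$, $|q|\le|p_j|$ and $p_j\ne\zeta q$.
- *A slope $g_k$, $k\ge0$, on the next long segment.* The gap grows at rate $\langle p_k,\zeta\rangle-\operatorname{Re}q>\cos129^\circ+0.79>0$.

At $h=0$, $g_0$ is an outer normal to a side of the hexagon. The second and fourth bounds put $g_1,\dots,g_K$ in the interior of the normal cone at its final vertex. So the gaps are also positive on the distant parts of the curve.

Thus the intended affine function is the unique maximizer inside each segment. Exactly two are active at a change of slope, and the path crosses their boundary transversally. The endpoints of the epoch lie in the interiors of cells. The path is therefore the gradient flow of $F+\langle e,\cdot\rangle$, and (12) and (14) give the required rotation.

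**Step 3: smoothing and discretization.** Replace $g_K$ by $g_K+b$, keeping the value of its affine function at $\zeta\bar w$, and do the same for its rotations. Call the maximum $F_b$. Keep $e$ fixed, and consider

$$G(w,b)=(w'-\zeta w,\ e'-\zeta e).$$

By transversality, $G$ is smooth near its zero $(\bar w,0)$.

The Jacobian $J=\partial w'/\partial w$ is a product of one matrix per crossing. Each fixes the boundary direction and multiplies the normal direction by a number in $(0,1)$. The normals are not all parallel, so $\|J\|\le1-c$ uniformly for small $h$. Also $J_b=\partial w'/\partial b=O(h)$, since $b$ affects only the first and last short segments.

A vector $(u,b)$ in the kernel of the derivative of $G$ satisfies

$$(J-\zeta)u+J_bb=0,\qquad b=(1-\zeta)u.$$

For small $h$ this forces $u=b=0$. Fix such an $h$. Then $G$ is a local diffeomorphism. By Brouwer's theorem, every continuous map uniformly close to $G$ on a small ball has a zero there.

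Let $P$ be the convolution of $F_b$ with a narrow radial mollifier, plus $\mu_0|w|^2/2$. Gradient flows of convex functions depend continuously on the function in the locally uniform topology, and $F_b$ is affine near the endpoint. So for a sufficiently small fixed width and $\mu_0$, and all $n\ge C$, the discrete counterpart of $G$ is close enough to have a zero. By symmetry, this zero gives an orbit of period six away from $w^*=0$.

The function $P$ is $\mu_0$-strongly convex and $L_0$-smooth for absolute constants $\mu_0,L_0$. After undoing the scaling, Assumption 1 holds whenever $\eta(n+1)\mu\le\mu_0$ and $\eta(n+1)L\ge L_0$. $\square$

### B.4 Proof of Corollary 1

Theorems 1–3 give the upper bounds. For the lower bounds we consider three ranges of $\eta$.

**Very large steps.** Let $\eta\ge3/L$, take $f_i=Lw^2/2$, and put $a=1-\eta L\le-2$. Exact-SARAH diverges. The epoch map of Shuffled-SARAH is linear with determinant $\frac1n\sum_{t=1}^na^t-a^{n+1}$, whose modulus exceeds one. It therefore has a divergent initial pair.

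**Intermediate steps.** Under SO and IG, Theorem 4(a) excludes $\eta\ge C/(n\delta)$. Under RR with $\kappa\ge C\sqrt n$, Theorem 4(b) excludes $\eta\ge C/(L\sqrt n)$, since the expected error after $S$ epochs can be $2^S$ times the initial one. When $\kappa/\sqrt n$ is large enough, the ranges in (b) and (c) overlap. Together they exclude all $\eta\ge C/(nL)$ for Shuffled-SARAH.

**Small steps.** Take $f_i=\mu w^2/2$. Exact-SARAH multiplies $w$ by $(1-\eta\mu)^{n+1}$ per epoch. For Shuffled-SARAH, the remaining steps satisfy $\eta(n+1)\mu\le1/16$. The inequality $|v_s|\le2\mu|w_s|$ is then preserved, and

$$|w_{s+1}|\ge(1-2\eta(n+1)\mu)|w_s|.$$

Both methods need $\Omega((\eta\mu)^{-1}\log\frac1\varepsilon)$ gradients. Inserting the restrictions on $\eta$ proves the claims. $\square$

**The warm-up epoch of [2].** That epoch starts with $w^1=w^0$ and uses

$$w^{t+1}=w^t-\eta\Big(\frac1t\sum_{j\le t}\nabla f_{\pi_j}(w^j)+\sum_{j\le t}\big[\nabla f_{\pi_j}(w^j)-\nabla f_{\pi_j}(w^{j-1})\big]\Big).$$

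Add linear terms with sum zero to the components. They change neither $P$, nor the Hessians, nor any later epoch. For a given first permutation, their partial sums let us prescribe $w^2,\dots,w^n$ freely.

Keeping all these points at $w^0$ produces the pair $(w^0-\eta\nabla P(w^0),\nabla P(w^0))$. This meets the starting conditions of B.1, B.2 and the small-step example. In B.3 and the very-large-step example, the components are identical and both $\nabla P$ and $I-\eta\nabla P$ are onto. Choosing $w^n$ and then $w^2$ therefore produces any desired pair.

For a random first permutation, take a direct sum over all permutations. This changes the initial error by a factor independent of the number of epochs. Corollary 1 thus also holds with the original warm-up.
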